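\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{myfact}{Fact}
\newenvironment{proof}{\textit{Proof.}}{\hfill \tiny $\blacksquare$}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\newcommand{\one}{\mathbf{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\begin{frontmatter}

\title{Data-based set invariance:\\ polynomial bounds on the expected number of exits}
\author{Claude}
\date{Autonomous unpublished manuscript}

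\begin{abstract}
We consider a discrete-time linear system with unknown matrices, measured state, and disturbances in an unknown compact set. Polytopes of states and of inputs are given, and we assume that some admissible feedback, possibly nonlinear, makes the state polytope robustly invariant with an unknown margin $\varepsilon$. The disturbances may be adversarial, but cannot react to the random draws of the current step. The state is returned to the polytope after each exit. We construct a randomized controller whose expected number of exits, over an infinite horizon, is polynomial in the dimensions and the number of facets, and nearly linear in $\log(L/\varepsilon)$, where $L$ bounds the norms of the problem data. Each step takes an expected polynomial number of small linear programs. The dependence on $\varepsilon$ is optimal up to a $\log\log$ factor, while the degree in the dimensions is high. In contrast, certifying invariance for all models consistent with bounded data can take exponentially many samples, and deterministic controllers can be forced into exponentially many exits.
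\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}\label{sec:intro}

A basic question in data-driven control is whether data can achieve all that a model achieves. For linear systems and noise-free data, the answer is largely positive, thanks to the lemma of \cite{willems} and the closed-loop parametrization of \cite{formulas}.

\cite{source} studied this question for safety, expressed as invariance of a given polytope under input constraints. They proved that, under a rank condition, a linear program built from noise-free data is feasible exactly when the model-based program is. For noisy data they obtained a sufficient condition. Later, \cite{noisy} characterized the gains that enforce invariance for \emph{all} models consistent with noisy data, and recent work follows the same principle \citep{wang}. A guarantee of this kind is a \emph{certificate}. It does not restore the equivalence with the model-based problem, because the set of consistent models may stay large. That set is known to shrink when the disturbances are random and visit the boundary of a known bounding set \citep{xuli}, but it need not shrink under general bounded disturbances.

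A second line of work lets the controller adapt and counts its failures. It goes back to the finitely convergent algorithms of \cite{yakubovich}; see also \cite{sokolov}. The closest result to ours is that of \cite{ho}, who bound the number of failures under adversarial disturbances, given a compact prior set of models and a robust controller for each of them. Their bound is proportional to the inverse of a robustness margin when the consistent models form convex sets. Otherwise it is a packing number, which is exponential in the number of parameters. The models for which a polytope is controlled invariant do not form a convex set: with symmetric input constraints, $(A,B)$ and $(A,-B)$ are equally good, and their midpoint has no input at all. Random inputs can identify a controllable system despite adversarial disturbances \citep{hazan}, but the number of exploratory steps is then polynomial in the inverse accuracy, and each of these steps may be unsafe.

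In this paper we show that strict feasibility of the model-based problem is the only property of the system that is needed. We assume that the state is measured, that it is returned to the polytope after an exit, and that the disturbance does not see the current random draws of the controller. One controller, which knows only the two constraint polytopes, then has a finite expected number of exits on every strictly feasible system (Theorem~\ref{thm:main}). The bound is polynomial in the dimensions and nearly linear in the \emph{logarithm} of the inverse margin. We use no rank condition, controllability, known disturbance bound, prior set of models or class of candidate feedbacks. The computations are also polynomial, although deciding whether the assumption holds is coNP-hard even for a known model \citep{villanueva}. With zero margin, we obtain an exact counterpart of the noise-free equivalence: the expected cumulative violation can be kept nearly logarithmic in time if and only if the model-based problem is feasible (Corollary~\ref{cor:iff}).

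Neither certificates nor deterministic adaptation can give such a result. With data of bounded amplitude, a certificate can require a number of samples exponential in the number of states (Theorem~\ref{thm:cert}). A deterministic controller can be forced into a number of exits exponential in the number of inputs (Proposition~\ref{prop:det}).

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:main} contains the controller, its analysis and three consequences. Section~\ref{sec:cert} treats certificates, Section~\ref{sec:examples} gives examples that delimit the main result, and Section~\ref{sec:concl} concludes.

\textbf{Notation.} We write $\nat_n:=\{1,\dots,n\}$, $\one$ for a vector of ones, $e_j$ for the $j$-th unit vector, and $(a)_+:=\max\{a,0\}$. The Euclidean norm of a vector and the Frobenius norm of a matrix are denoted by $|\cdot|$. The logarithm $\log$ has base $2$, and $\ln$ is the natural one. The letter $c$ denotes absolute constants.

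\section{PROBLEM STATEMENT AND PRELIMINARIES}\label{sec:prelim}

\subsection{Problem statement}

Consider the system
\begin{equation}\label{eq:sys}
x^+=Ax+Bu+d,\qquad d\in\cD,
\end{equation}
with $x\in\real^n$, $u\in\real^m$, and $\cD$ nonempty and compact. None of $A$, $B$, $\cD$ is known. We are given
\begin{equation*}
\cS:=\{x\colon \mathrm{S}x\le\one\},\qquad \cU:=\{u\colon \mathrm{U}u\le\one\},
\end{equation*}
where $\mathrm{S}$ has $n_s$ rows $\mathrm{S}^{(i)}$ and $\mathrm{U}$ has $n_u$ rows. Both sets are assumed bounded, so they are polyhedral C-sets in the sense of \cite{blanchini}. The function
\begin{equation*}
\Psi(x):=\max_{i\in\nat_{n_s}}\mathrm{S}^{(i)}x
\end{equation*}
is the gauge of $\cS$. The best level achievable with a model is
\begin{equation}\label{eq:lstar}
\lambda_\star:=\max_{x\in\cS}\,\min_{u\in\cU}\,\max_{d\in\cD}\,\Psi(Ax+Bu+d).
\end{equation}

\begin{definition}
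The set $\cS$ is \emph{robustly controlled invariant} if $\lambda_\star\le1$. It has \emph{margin} $\varepsilon>0$ if $\lambda_\star\le1-\varepsilon$.
\end{definition}

The minimizing input in \eqref{eq:lstar} may depend nonlinearly on $x$. Hence this property is weaker than the existence of a suitable gain $u=Kx$.

Data are generated as follows. At each time $t=0,1,\dots$,
\begin{enumerate}
\item an \emph{environment} selects $x(t)\in\cS$ and $d(t)\in\cD$, knowing the system, the control algorithm and the whole past, including past random draws;
\item the controller sees $x(t)$, makes fresh random draws, and applies $u(t)\in\cU$;
\item the controller sees $x^+(t):=Ax(t)+Bu(t)+d(t)$.
\end{enumerate}

\begin{definition}
Time $t$ is an \emph{exit} if $x^+(t)\notin\cS$. An environment is \emph{sequential} if $x(t+1)=x^+(t)$ whenever $t$ is not an exit.
\end{definition}

A sequential environment describes a running plant that a supervisor brings back into $\cS$ after each exit. Our upper bounds hold for all environments, and Corollary~\ref{cor:single} removes the supervisor. Every fixed disturbance sequence in $\cD$ is allowed, and so is every disturbance in $\cD$ that depends on the present state and on the past.

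\begin{problem}\label{probl}
Given only $\cS$ and $\cU$, find a computationally efficient controller that has few exits over an infinite horizon, for every system \eqref{eq:sys} for which $\cS$ has a positive margin.
\end{problem}

In the bounds, $L\ge1$ is any upper bound on $|A|$, $|B|$, $|\mathrm{S}^{(i)}|$ and the norms of the points of $\cS$, $\cU$ and $\cD$. The controller knows neither $L$ nor $\varepsilon$.

\subsection{Preliminaries}

We use the following form of the Hoeffding--Azuma inequality.

\begin{myfact}\label{fact:azuma}\emph{\citep{hoeffding,azuma}}
Let $X_0,X_1,\dots$ be martingale differences. Suppose that each $X_t$ lies in an interval of length $l_t$ determined by the past, and that $\sum_tl_t^2\le l^2$ surely. Then, for $a>0$,
\begin{equation*}
\Prob\Big(\sup_T\sum_{t\le T}X_t>a\Big)\le e^{-2a^2/l^2}.
\end{equation*}
\end{myfact}

In particular, if $v$ is uniform on $\{-1,1\}^k$ and $x\in[-\beta,\beta]^k$, then
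\begin{equation}\label{eq:signs}
\Prob(|v^\top x|>ak)\le2e^{-a^2k/(2\beta^2)}.
\end{equation}

The next elementary fact finds a long chord of a polytope.

\begin{myfact}\label{fact:chord}
Let $\cP\subset\real^m$ be a nonempty polytope and $F\in\real^{m\times m}$. With $2m$ linear programs one finds $u^+,u^-\in\cP$ such that $|F(u-u')|\le\sqrt m\,|F(u^+-u^-)|$ for all $u,u'\in\cP$.
\end{myfact}

Indeed, it suffices to maximize and minimize each entry of $Fu$ over $\cP$, and to keep the two optimizers of the entry with the largest range.

\section{DATA-BASED DESIGN AND GUARANTEES ON THE NUMBER OF EXITS}\label{sec:main}

The main result is stated for a general target level $\mu$. The case $\mu=1$ solves Problem~\ref{probl}.

\begin{theorem}\label{thm:main}
For each $\mu\in(0,2]$ there is a randomized controller, depending only on $\mathrm{S}$, $\mathrm{U}$ and $\mu$, with the following property. Suppose that $\lambda_\star\le\mu-\varepsilon$ for some $\varepsilon\in(0,1]$, and let
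\begin{equation*}
\nu:=n(n+m)+n_s,\qquad \kappa_\star:=\log(\nu L/\varepsilon).
\end{equation*}
In every environment, the total number $M$ of times $t$ with $\Psi(x^+(t))>\mu$ satisfies
\begin{equation}\label{eq:main}
\Ex M\le c\,n_s\,m\,\nu^6\,\kappa_\star\log(\nu\kappa_\star).
\end{equation}
At each time the controller solves linear programs with at most $m+1$ variables and $n_u+2n_s$ constraints. The expected number of these programs, and of other operations on real numbers, is polynomial in $n$, $m$, $n_s$, $n_u$ and $\kappa_\star$, uniformly in $t$.
\end{theorem}

Square roots, exponentials, logarithms and random draws count as single operations.

\subsection{Reduction to one-sided measurements}

The proof uses only the following structure. There are $N$ outputs and an unknown $\theta_\star\in\real^\nu$, with $\nu\ge\max\{m,4\}$. At each time, before the random draws, the environment reveals affine maps $z_i\colon\real^m\to\real^\nu$ and fixes hidden \emph{slacks} $s_i\ge0$, for $i\in\nat_N$. The controller picks $u\in\cU$ and sees
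\begin{equation}\label{eq:y}
y_i=z_i(u)^\top\theta_\star-s_i,\qquad i\in\nat_N.
\end{equation}
We call the time a \emph{miss} if some $y_i$ exceeds $\mu\in(0,2]$. We assume that, for some $\bar L\ge1$ and $\varepsilon\in(0,1]$, at each time
\begin{subequations}\label{eq:hyp}
\begin{align}
&|\theta_\star|\le\bar L,\quad |z_i(u)|\le\bar L\quad\forall i\in\nat_N,\ \forall u\in\cU,\\
&\exists u_\star\in\cU\colon\ z_i(u_\star)^\top\theta_\star\le\mu-\varepsilon\quad\forall i\in\nat_N.\label{eq:hypb}
\end{align}
\end{subequations}

\begin{proposition}\label{prop:abs}
There is a randomized controller, independent of $\bar L$ and $\varepsilon$, whose expected number of misses under \eqref{eq:hyp} is at most $cNm\nu^6\bar\kappa\log(\nu\bar\kappa)$, where $\bar\kappa:=\log(\nu\bar L/\varepsilon)$. Its linear programs have at most $m+1$ variables and $n_u+2N$ constraints. The expected number of programs and operations at each time is polynomial in $N$, $\nu$, $n_u$ and $\bar\kappa$.
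\end{proposition}

\textit{Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:abs}.}
Let $N:=n_s$ and $h_i:=\max_{d\in\cD}\mathrm{S}^{(i)}d$. Let $\theta_\star$ list the entries of $A$, $B$ and $h$. Define $z_i(u)$ as the vector of coefficients in
\begin{equation*}
z_i(u)^\top\theta_\star=\mathrm{S}^{(i)}(Ax(t)+Bu)+h_i,
\end{equation*}
and set $s_i:=h_i-\mathrm{S}^{(i)}d(t)\ge0$. Then $y_i=\mathrm{S}^{(i)}x^+(t)$, and \eqref{eq:hyp} holds with $\bar L=\sqrt\nu L^2$. Thus $\bar\kappa\le2\kappa_\star$. \qedp

\subsection{The controller}

The controller keeps an ellipsoid of parameters. If it could always act on the center, each miss would cut the ellipsoid. However, the center may admit no safe input. This fact yields a cut only if the uncertainty is essentially the same at all plausible inputs. For the remaining outputs we must learn the effect of the input, in spite of the unknown slacks. To this end we toss a coin between two inputs and keep the outcome with a probability that is exponential in the prediction error. The slack then cancels exactly from the distribution of the kept tosses. Moreover, whenever the slack is small enough to allow a miss, a toss is kept with substantial probability.

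The controller operates in successive \emph{runs}, with parameter $b=\nu,\nu^2,\nu^4,\nu^8,\dots$. A run uses the constants
\begin{gather*}
\kappa:=\log b,\qquad \ell:=30\ln(\nu\kappa),\qquad \gamma:=\frac1{200\nu},\\
f_0:=\frac{\gamma^2}{2\sqrt m},\qquad \eta:=\frac{f_0^2}{128\nu\ell},\qquad \rho:=1-\frac{\eta}{4\nu},\\
\bar k:=\lceil50\nu\kappa/\eta\rceil,\qquad \bar M:=2400N\bar k.
\end{gather*}
Since $m\le\nu$ and $\nu\kappa\ge8$, we have $\ell\le8\nu\kappa$ and
\begin{equation}\label{eq:kbar}
\bar k\le10^{14}m\nu^6\kappa\ell\le10^{15}(\nu\kappa)^8\le e^\ell/16.
\end{equation}

A run stores an estimate $\hat\theta$ and a positive definite matrix $V$, initially $\hat\theta=0$ and $V=I_\nu/(2b^2)$. For their current values, write
\begin{equation*}
\|q\|:=\sqrt{q^\top V^{-1}q},\qquad G_i(u):=z_i(u)^\top\hat\theta-\mu+1/b.
\end{equation*}
An \emph{update with $(q,\tau)$} sets $p:=q/\|q\|$ and replaces $(\hat\theta,V)$ by
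\begin{equation}\label{eq:update}
\Big(\hat\theta+\frac{\eta\tau}{1+\eta}V^{-1}p,\ \ \rho\,(V+\eta pp^\top)\Big).
\end{equation}
At each time, the run performs four steps.

\textbf{Step 1 (localize).} Start from $\cP:=\cU$. For each $i$, use Fact~\ref{fact:chord} to find $u_i^\pm\in\cP$ such that, with $\delta_i:=\|z_i(u_i^+)-z_i(u_i^-)\|$,
\begin{equation}\label{eq:diam}
\|z_i(u)-z_i(u')\|\le\sqrt m\,\delta_i\qquad\forall u,u'\in\cP.
\end{equation}
Set $w_i:=\max\{1/b,\ \|z_i(u_i^+)\|+\sqrt m\,\delta_i\}$. If $\max_{\cP}G_i>2w_i$ for some $i$, replace $\cP$ by $\{u\in\cP\colon G_i(u)\le w_i\}$ and repeat these computations. Otherwise proceed. At that point,
\begin{equation}\label{eq:loc}
\|z_i(u)\|\le w_i,\quad G_i(u)\le2w_i\qquad\forall i,\ \forall u\in\cP.
\end{equation}
Call $i$ \emph{flat} if $\sqrt m\,\delta_i\le\gamma w_i$.

\textbf{Step 2 (test).} Look for $u_0\in\cP$ with $G_i(u_0)\le2\gamma w_i$ for all flat $i$. If there is none, linear programming duality gives weights $\alpha_i\ge0$ on the flat indices, with sum one, such that
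\begin{equation}\label{eq:dual}
\textstyle\sum_i\alpha_iG_i(u)/w_i>2\gamma\qquad\forall u\in\cP.
\end{equation}
In that case, update with $\big(-\sum_i\alpha_iz_i(u_i^+)/w_i,\,1\big)$ and return to Step~1.

\textbf{Step 3 (act).} Draw $J\in\nat_N$ and a sign $\sigma\in\{-1,+1\}$ uniformly and independently. Apply
\begin{equation*}
u:=(1-\gamma)u_0+\gamma u_J^\sigma\in\cP.
\end{equation*}

\textbf{Step 4 (learn).} If $J$ is not flat, set
\begin{equation*}
r:=\frac{y_J-z_J(u)^\top\hat\theta}{w_J},\qquad f:=\frac{\gamma\delta_J}{2w_J},
\end{equation*}
and \emph{accept} with probability $\min\{1,e^{r-1}\}$. Upon acceptance, update with $\big(z_J(u_J^+)-z_J(u_J^-),\,\sigma/f\big)$. If there is no acceptance and $y_i>\mu$ for some flat $i$, update with $(z_i(u),1)$ for one such $i$.

The run \emph{stops} if $\cP$ becomes empty, if an update has $q=0$, or once it has made $\bar k$ updates or $\bar M$ misses. If this happens before Step~3, the input $u=0$ is applied. The next run starts at the next time. The updates that do not come from an acceptance are called \emph{cuts}.

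\subsection{Analysis}

A run is \emph{valid} if $b\ge\max\{\bar L,1/\varepsilon\}$. Define
\begin{equation*}
\tilde\theta:=\theta_\star-\hat\theta,\qquad \Phi:=\tilde\theta^\top V\tilde\theta,
\end{equation*}
and let $\xi:=p^\top\tilde\theta$, evaluated just before an update. If $\Phi\le1$, then $|q^\top\tilde\theta|\le\|q\|$ for all $q$, and so $|\xi|\le1$. In a valid run, \eqref{eq:hypb} gives
\begin{equation}\label{eq:ustar}
G_i(u_\star)+z_i(u_\star)^\top\tilde\theta\le0\qquad\forall i.
\end{equation}

The first lemma shows that cuts point essentially toward $\theta_\star$.

\begin{lemma}\label{lem:cuts}
In a valid run, as long as $\Phi\le1$:
\begin{enumerate}
\item[(i)] $u_\star\in\cP$ throughout Step~1;
\item[(ii)] each update has $q\ne0$ and $|p|\le R:=2\sqrt m\,b^2/\gamma$;
\item[(iii)] each cut has $\xi\ge-8\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $u_\star\in\cP$, then \eqref{eq:ustar} and \eqref{eq:diam} give $G_i(u_\star)\le\|z_i(u_\star)\|\le w_i$. Hence $u_\star$ survives each reduction of $\cP$, which proves (i).

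Consider a cut in Step~2. By flatness, \eqref{eq:diam}, \eqref{eq:ustar} and \eqref{eq:dual},
\begin{align*}
q^\top\tilde\theta&\ge-\textstyle\sum_i\alpha_iz_i(u_\star)^\top\tilde\theta/w_i-\gamma\\
&\ge\textstyle\sum_i\alpha_iG_i(u_\star)/w_i-\gamma>\gamma.
\end{align*}
Thus $\xi>0$ and $\|q\|>\gamma$. Since $|q|\le b^2$, we get $|p|\le R$.

Consider a cut in Step~4, so that $q=z_i(u)$ with $i$ flat and $y_i>\mu$. Flatness and \eqref{eq:diam} give $w_i\le1/b+\|q\|+2\gamma w_i$, so $w_i\le2(1/b+\|q\|)$. By the choice of $u_0$ and \eqref{eq:loc},
\begin{equation*}
G_i(u)\le4\gamma w_i\le8\gamma(1/b+\|q\|).
\end{equation*}
From $y_i>\mu$ and $s_i\ge0$ we have $G_i(u)+q^\top\tilde\theta>1/b$. Therefore
\begin{equation*}
\|q\|\ge q^\top\tilde\theta>(1-8\gamma)/b-8\gamma\|q\|.
\end{equation*}
This yields $\|q\|>1/(2b)$, $\xi>-8\gamma$ and $|p|\le2b^2\le R$.

Finally, upon acceptance $J$ is not flat. Hence $\|q\|=\delta_J>\gamma/(b\sqrt m)$, while $|q|\le2b$.
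\end{proof}

The second lemma removes the disturbance from the accepted data.

\begin{lemma}\label{lem:accept}
Suppose that $\Phi\le1$ at Step~3, and condition on everything that precedes the draws of this step.
\begin{enumerate}
\item[(i)] Given a non-flat $J$ and acceptance, we have $f_0\le f\le1$, and $\sigma$ has mean $\tanh(f\xi)$.
\item[(ii)] If $s_i\le3w_i$ for some non-flat $i$, acceptance has probability at least $e^{-5}/N$.
\item[(iii)] If $s_i>3w_i$, then $y_i\le\mu$ for all outcomes of the draws.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $f$ follow from $\gamma w_J<\sqrt m\,\delta_J\le w_J$. By \eqref{eq:y},
\begin{equation}\label{eq:r}
r=(z_J(u)^\top\tilde\theta-s_J)/w_J,
\end{equation}
so $r\le1$ by \eqref{eq:loc}. The two possible inputs differ by $\gamma(u_J^+-u_J^-)$, and $s_J$ is the same for both. Hence $r=\bar r+\sigma f\xi$, where $\bar r$, $f$ and $\xi$ do not depend on $\sigma$. Given $J$, the probability of drawing $\sigma$ and accepting is
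\begin{equation*}
\tfrac12\,e^{\bar r-1}\,e^{\sigma f\xi}.
\end{equation*}
The factor $e^{\bar r-1}$, which contains the slack, cancels when we condition on acceptance. This proves (i).

In (ii), $J=i$ with probability $1/N$, and then $r\ge-4$ by \eqref{eq:r} and \eqref{eq:loc}. For (iii), \eqref{eq:loc} gives
\begin{equation*}
y_i-\mu=G_i(u)+z_i(u)^\top\tilde\theta-1/b-s_i\le3w_i-s_i.
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:run}
Whatever the history before its start, a valid run never stops with probability at least $7/8$.
\end{lemma}

\begin{proof}
Let $\Phi_k$ and $V_k$ be the values after $k$ updates. Note that $\Phi_0\le1/2$.

\emph{The ellipsoid keeps $\theta_\star$.} Since $p^\top V^{-1}p=1$, we have $(V+\eta pp^\top)^{-1}p=V^{-1}p/(1+\eta)$. Expanding the quadratic form in \eqref{eq:update} gives
\begin{equation}\label{eq:phi}
\Phi_k=\rho\Big(\Phi_{k-1}+\eta\xi^2-2\eta\tau\xi+\frac{\eta^2\tau^2}{1+\eta}\Big).
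\end{equation}
Suppose that $\Phi_0,\dots,\Phi_{k-1}\le1$. If update $k$ is a cut, then $\tau=1$ and $\xi\in[-8\gamma,1]$ by Lemma~\ref{lem:cuts}. The last three terms in \eqref{eq:phi} then sum to at most $\eta(17\gamma+\eta)\le\eta/(8\nu)$.

If update $k$ comes from an acceptance, set
\begin{equation*}
\zeta_k:=-2\eta\xi\,\big(\sigma-\tanh(f\xi)\big)/f.
\end{equation*}
Since $|f\xi|\le1$, we have $\xi\tanh(f\xi)/f\ge\xi^2/2$. The same three terms then sum to at most $\zeta_k+\eta^2/f_0^2\le\zeta_k+\eta/(8\nu)$.

Set $\zeta_k:=0$ in all other cases, including when update $k$ never occurs or an earlier $\Phi_j$ exceeds one. Because $\eta/(8\nu)=(1-\rho)/2$, induction gives
\begin{equation}\label{eq:unroll}
\Phi_k\le\frac12+\sum_{j=1}^k\rho^{k-j+1}\zeta_j
\end{equation}
whenever $\Phi_0,\dots,\Phi_{k-1}\le1$.

Fix $k$. At each time, reveal first $J$ and whether there is an acceptance, and only then $\sigma$. The index $j$ of an accepted update is known before $\sigma$ is revealed. By Lemma~\ref{lem:accept}(i), the sum in \eqref{eq:unroll} is therefore a sum over time of martingale differences, with at most one nonzero term for each $j$. That term ranges over an interval of length at most $4\eta\rho^{k-j+1}/f_0$. The squared lengths sum to at most
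\begin{equation*}
\frac{16\eta^2}{f_0^2(1-\rho)}=\frac{64\nu\eta}{f_0^2}=\frac1{2\ell}.
\end{equation*}
By Fact~\ref{fact:azuma}, the sum exceeds $1/2$ with probability at most $e^{-\ell}$. Let $\mathcal{E}$ be the event that $\Phi\le1$ throughout the run. A union bound over $k\le\bar k$ and \eqref{eq:kbar} give $\Prob(\mathcal{E})\ge15/16$.

\emph{There are few updates.} On $\mathcal{E}$, Lemma~\ref{lem:cuts} excludes $\cP=\emptyset$ and $q=0$. It also gives $\operatorname{tr}V_k\le\rho\operatorname{tr}V_{k-1}+\eta R^2$. By induction $\operatorname{tr}V_k\le4\nu R^2$, and so $\det V_k\le(4R^2)^\nu$. On the other hand, each update multiplies $\det V$ by
\begin{equation*}
\rho^\nu(1+\eta)\ge(1-\eta/4)(1+\eta)\ge e^{\eta/3}.
\end{equation*}
Hence $k\eta/3\le\nu\ln(8R^2b^2)$. From $b\ge\nu\ge\max\{m,4\}$ we get $8R^2b^2\le b^{20}$. Thus $k\le42\nu\kappa/\eta<\bar k$.

\emph{There are few misses.} Call a time of the run \emph{exposed} if, at Step~3, $\Phi\le1$ and $s_i\le3w_i$ for some non-flat $i$. This property is determined before the draws. A run has at most $\bar k$ acceptances, so Lemma~\ref{lem:accept}(ii) bounds the expected number of exposed times by $e^5N\bar k$. By Markov's inequality, with probability at least $15/16$ there are at most $16e^5N\bar k<2375N\bar k$ of them.

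On $\mathcal{E}$, a miss through a non-flat index occurs at an exposed time, by Lemma~\ref{lem:accept}(iii). A miss through a flat index is always followed by an update. With probability at least $7/8$, the run thus has fewer than $\bar k+2375N\bar k<\bar M$ misses, and no stopping rule applies.
\end{proof}

\textit{Proof of Proposition~\ref{prop:abs}.}
Any run, valid or not, accounts for at most
\begin{equation*}
\bar M+1\le cNm\nu^6\kappa\log(\nu\kappa)
\end{equation*}
misses. From one run to the next, $\kappa$ doubles and the right-hand side grows by a factor between $2$ and $3$. The first valid run has $\kappa\le2\bar\kappa$. By Lemma~\ref{lem:run}, the $j$-th run after it is reached with probability at most $8^{-j}$. Summing two geometric series gives the bound on the misses.

We turn to the computations. Within a run, the eigenvalues of $V$ are at least $\rho^{\bar k}/(2b^2)\ge b^{-c}$. Since $\eta|\tau|\le1$ and $\|p\|=1$, \eqref{eq:update} and \eqref{eq:kbar} give $|\hat\theta|\le b^c$. Each repetition in Step~1 at least halves one of the numbers $\max_{\cP}G_i$, and only if that number exceeds $2/b$. Hence Step~1 ends after at most $cN(\kappa+\log\bar L)$ repetitions. Only the last inequality added for each $i$ needs to be stored, which gives the size of the programs. Step~1 is entered at most $\bar k$ times at a given $t$. The work at that time is thus at most a polynomial in $N$, $\nu$ and $n_u$ times $\kappa(\kappa+\log\bar L)\log(\nu\kappa)$. This quantity grows by a factor at most $6<8$ per run, so the same summation applies. \qedp

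\begin{remark}
Several ingredients are classical. The update \eqref{eq:update} is a normalized recursive least squares step with forgetting. For cuts it plays the role of the shallow-cut ellipsoid method \citep{gls}; ellipsoidal parameter sets appear in \cite{fogel} and, with contexts, in \cite{cohen}. Exploring within a shrinking set of plausible actions is in the spirit of \cite{plevrakis}. Randomizing actions to remove an adversarial offset is used by \cite{krishnamurthy}. The cancellation in Lemma~\ref{lem:accept}(i) is the one behind conditional logistic regression \citep{chamberlain}. What is specific here is that the acceptance rule \emph{creates} the logistic model, and ties the number of samples to the number of misses at any scale. The distinction between flat and non-flat outputs then turns the nonconvex assumption \eqref{eq:hypb} into linear cuts.
\end{remark}

\subsection{Exact feasibility, single trajectories and blocks}

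Theorem~2 of \cite{source} equates data-based and model-based feasibility for noise-free data. The next result is a counterpart for noisy data, and needs no margin. Let
\begin{equation*}
E_T:=\Ex\sum_{t<T}\big(\Psi(x^+(t))-1\big)_+,
\end{equation*}
and let $\Gamma\ge1$ bound $\Psi(Ax+Bu+d)$ on $\cS\times\cU\times\cD$.

\begin{corollary}\label{cor:iff}
There is a randomized controller, depending only on $\mathrm{S}$ and $\mathrm{U}$, such that $E_T=O(\log T\log\log T)$ in every environment whenever $\cS$ is robustly controlled invariant. The implied constant depends only on $n$, $m$, $n_s$ and $L$. If $\cS$ is not robustly controlled invariant, there is an environment, not necessarily sequential, in which every controller has $E_T\ge(\lambda_\star-1)T/n_s$.
\end{corollary}

\begin{proof}
Use phases of lengths $T_j=2^{2^j}$, $j\ge0$. In phase $j$, start the controller of Theorem~\ref{thm:main} with $\mu=1+1/T_j$, so that $\varepsilon=1/T_j$ is admissible. The times with $\Psi(x^+)\le\mu$ contribute at most $1$ to the phase. Each other time contributes at most $\Gamma$, which can be taken as $3L^3$. By \eqref{eq:main}, the phase contributes $O((j+1)2^j)$ in expectation. The phases begun before $T\ge2$ have $2^j\le2\log T$, which gives the first claim.

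For the second claim, let $x(t)$ always be a maximizer in \eqref{eq:lstar}. Let $d(t)$ maximize $\mathrm{S}^{(i)}d$ over $\cD$ for a uniformly random $i$. For every input, at least one $i$ gives $\mathrm{S}^{(i)}x^+(t)\ge\lambda_\star$.
\end{proof}

Without a supervisor, an unstable plant that has left $\cS$ may be unrecoverable with inputs in $\cU$. We therefore relax the input constraint while the state is outside $\cS$. Let $W(x):=\max\{1,\Psi(x)\}$.

\begin{corollary}\label{cor:single}
Let $\cD$ be convex and contain the origin, and let $\lambda_\star\le\mu-\varepsilon$ with $\mu<1$ and $\varepsilon>0$. Let \eqref{eq:sys} evolve from any $x(0)$ without resets, with $d(t)\in\cD$ fixed before the draws of time $t$. There is a controller, depending only on $\mathrm{S}$, $\mathrm{U}$ and $\mu$, such that $u(t)\in W(x(t))\,\cU$ and the number of times $t\ge1$ with $x(t)\notin\cS$ is at most
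\begin{equation*}
M+\frac{\ln W(x(0))+M\ln\Gamma}{\ln(1/\mu)},
\end{equation*}
where $M$ satisfies \eqref{eq:main}. In particular, almost surely $x(t)\in\cS$ and $u(t)\in\cU$ for all large $t$.
\end{corollary}

\begin{proof}
Give the state $x/W(x)\in\cS$ to the controller of Theorem~\ref{thm:main}, multiply its input by $W(x)$, and report $x^+/W(x)$ to it. Since $d/W(x)\in\cD$, this defines an environment. At each of the $M$ misses, $W(x^+)\le\Gamma W(x)$. At all other times $W(x^+)\le W(x)$, and even $W(x^+)\le\mu W(x)$ if $x^+\notin\cS$. The claim follows from $\ln W\ge0$.
\end{proof}

Because Proposition~\ref{prop:abs} is polynomial in $m$, a whole sequence of inputs can be treated as one input. This covers sets that are not controlled invariant in one step. Let $\cX=\{x\colon\mathrm{X}x\le\one\}\supseteq\cS$, where $\mathrm{X}$ has $n_x$ rows of norm at most $L$. A \emph{block} starts in $\cS$ and always lasts $H$ steps. It \emph{fails} if an intermediate state is outside $\cX$ or the final state is outside $\cS$.

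\begin{corollary}\label{cor:block}
Let $\varepsilon\in(0,1]$. Suppose that from each $x\in\cS$ some open-loop sequence in $\cU^H$ keeps the intermediate states in $(1-\varepsilon)\cX$ and ends in $(1-\varepsilon)\cS$, for all disturbances in $\cD$. Suppose that the disturbances of each block are fixed when the block starts. Then a controller depending only on $\mathrm{S}$, $\mathrm{X}$, $\mathrm{U}$ and $H$ has an expected number of failed blocks at most $C\kappa\log\kappa$, where $\kappa=\log(4L/\varepsilon)$ and $C$ is polynomial in $n$, $m$, $n_s$, $n_x$ and $H$.
\end{corollary}

\begin{proof}
There are $N=(H-1)n_x+n_s$ constraints in a block. Let $\theta_\star$ list the entries of $A^k$ and $A^{k-1}B$ for $k\in\nat_H$, and the largest contribution of the disturbances to each constraint. Then \eqref{eq:y} and \eqref{eq:hyp} hold with input set $\cU^H$, $\mu=1$, $\nu=Hn(n+m)+N$ and $\log\bar L\le cH\log(\nu L)$. Apply Proposition~\ref{prop:abs}.
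\end{proof}

\section{LIMITS OF CERTIFICATES FOR NOISY DATA}\label{sec:cert}

The controller of Theorem~\ref{thm:main} never announces that its last exit has occurred. We now show that a certificate can cost exponentially more than safe behavior does. This holds even if $B$ and $\cD$ are known, and even if $\cS$ is known to have a large margin.

\begin{theorem}\label{thm:cert}
Let $\cS=[-1,1]^n$, $\cU=[-1,1]$, $\cD=\frac12\cS$ and $B=e_1$. Consider any $T$ transitions of \eqref{eq:sys} with $A=0$, arbitrary inputs, states $x(t)\in\beta\cS$ and disturbances $d(t)\in\frac12\cD$. If
\begin{equation*}
T<\tfrac12\,e^{n/(32\beta^2)},
\end{equation*}
there are matrices $A_+$ and $A_-$ such that:
\begin{enumerate}
\item[(i)] both $(A_\pm,B)$ explain the data with disturbances in $\cD$;
\item[(ii)] both have $\lambda_\star=1/2$, attained by a linear feedback;
\item[(iii)] no feedback $u\colon\cS\to\real$ makes $\cS$ robustly invariant for both.
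\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:signs} and a union bound, some $v\in\{-1,1\}^n$ has $|v^\top x(t)|\le n/4$ for all $t<T$. Let $A_\pm:=\pm e_1v^\top/n$. The residuals $d(t)-A_\pm x(t)$ lie in $\cD$, which gives (i). The feedback $u=\mp v^\top x/n$ takes values in $\cU$ and yields $x^+=d$, which gives (ii). At $x=v$, the first entry of $x^+$ is $\pm1+u+d_1$. For every $u$, one choice of the sign and of $d_1\in[-\frac12,\frac12]$ makes its modulus at least $3/2$.
\end{proof}

For such data, the programs in \cite[Prop.~1]{source} and \cite[Thm.~1]{noisy} are infeasible, and so is any other sound test. Yet Theorem~\ref{thm:main} applies to all three systems with $\varepsilon=1/2$, and gives an expected number of exits polynomial in $n$.

\begin{remark}
The mechanism is the one behind the exponential length of worst-case identification experiments \citep{dahleh,poolla}. It uses disturbances that stay away from the boundary of $\cD$, so it does not conflict with \cite{xuli}. The bound is void for experiments of amplitude $\beta\ge\sqrt n$, which go far outside $\cS$.
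\end{remark}

\section{EXAMPLES}\label{sec:examples}

Three families of systems show which features of Theorem~\ref{thm:main} are necessary. In all of them $\cS$ and $\cU$ are unit boxes, $\cD$ is known, and the environment is sequential.

The first family shows that the dependence of \eqref{eq:main} on $\varepsilon$ is optimal up to a factor $\log\log(1/\varepsilon)$.

\begin{proposition}\label{prop:log}
Let $n>m$ and $0<\varepsilon\le1/(16n)$. For every randomized controller there are a system with margin $\varepsilon$ and $L=\sqrt n$, and a fixed disturbance sequence, for which the expected number of exits is at least
\begin{equation*}
\frac{m(n-m)}2\Big\lfloor\log\frac1{8n\varepsilon}\Big\rfloor.
\end{equation*}
\end{proposition}

\begin{proof}
Split $x=(x',x'')$ with $x'\in\real^m$. Let $\cD=(1-\varepsilon)\cS$ and
\begin{equation*}
(x')^+=u-Kx''+d',\qquad (x'')^+=d'',
\end{equation*}
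where the entries of $K$ lie in $[0,1/n]$. The feedback $u=Kx''$ gives margin $\varepsilon$. Resets set $x'$ to zero.

We devote $Q:=\lfloor\log(1/(8n\varepsilon))\rfloor$ consecutive times to each entry $K_{ij}$. During these times $x''=e_j/2$, which is arranged through $x(0)$ and $d''$. For $i'\ne i$ we set $d'_{i'}=K_{i'j}/2$, so that these rows reveal nothing. Row $i$ reads $(x_i')^+=u_i+g$, where $g=d_i'-k$ and $k:=K_{ij}/2$.

Keep an interval of candidates for $k$, initially $[0,1/(2n)]$, and let $a$ be its current midpoint. At each time toss a fair coin. On heads, set $g=-a+1+\varepsilon$ and keep the candidates $k\le a-2\varepsilon$. On tails, set $g=-a-1-\varepsilon$ and keep the candidates $k\ge a+2\varepsilon$. In both cases $|g+k|\le1-\varepsilon$ for all candidates kept. The length of the interval plus $4\varepsilon$ is halved by each toss, so a candidate survives all $Q$ tosses. Choose it as $k$.

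The observations of the controller reveal only past tosses. The two possible values of $u_i+g$ differ by more than $2$, so each time is an exit with probability at least $1/2$. Some fixed outcome of all tosses attains the resulting average.
\end{proof}

The second family shows that randomization is essential, and that the disturbance must not see the current input. The argument hides a sign vector, as in lower bounds for misspecified linear bandits \citep{lattimore}. A related exponential bound for linear programs with hidden constraints is due to \cite{bei}.

\begin{proposition}\label{prop:det}
Let $n=1$, $\cD=[-\frac12,\frac12]$ and $T=\lfloor e^{m/18}/4\rfloor$. For $v\in\{-1,1\}^m$, the system
\begin{equation*}
x^+=\tfrac32\,(x-v^\top u/m)+d
\end{equation*}
has margin $1/2$. Every deterministic controller has at least $T$ exits for some $v$ and some fixed disturbance sequence. If $d(t)$ may depend on $u(t)$, every randomized controller has at least $T/2$ expected exits for some $v$ and some such disturbance.
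\end{proposition}

\begin{proof}
The feedback $u=vx$ gives $x^+=d$. Start at $x=1$, and reset to $x=1$. Let $d$ be $3v^\top u/(2m)$, clipped to $\cD$. Fix the draws of the controller, and consider the first $T$ inputs it would produce if it always observed $x^+=3/2$. These inputs do not depend on $v$. For uniform $v$, by \eqref{eq:signs}, they all satisfy $|v^\top u|\le m/3$ with probability at least $1-2Te^{-m/18}\ge1/2$. In that case no clipping occurs, they are the actual inputs, and all $T$ times are exits. Averaging over the draws gives the last claim. For a deterministic controller, choose a successful $v$; the resulting disturbances form a fixed sequence.
\end{proof}

The third family shows that it is not enough for $\cS$ to \emph{contain} an unknown invariant set. Prescribing the set, as \cite{source} do, is therefore essential for the disturbances allowed in Theorem~\ref{thm:main}.

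\begin{proposition}\label{prop:subset}
For $n=m+3$ there is a family of systems such that, for each member, a linear feedback with values in $\cU$ robustly maps some polyhedral C-set $\cS'\subset\cS$ into $\frac34\cS'$. Yet every randomized controller has at least $\frac12\lfloor e^{m/72}/12\rfloor$ expected exits from $\cS$ for some member, under a state-dependent disturbance and with resets to the origin.
\end{proposition}

\begin{proof}
Let $x=(x_1,x_2,x_3,\bar x)$ with $\bar x\in\real^m$. For $v\in\{-1,1\}^m$ and $|d_1|,|d_3|\le\frac12$, let
\begin{gather*}
x_1^+=d_1,\qquad x_2^+=x_1/2,\qquad \bar x^+=u/2,\\
x_3^+=6(x_2-v^\top\bar x/m)+d_3.
\end{gather*}
The feedback $u=vx_1$ maps $\cS':=\{x\in\cS\colon|x_2-v^\top\bar x/m|\le1/24\}$ into $\frac34\cS'$.

Start at the origin. Take $d_1=\frac12$, and let $d_3$ be $6v^\top\bar x/m$, clipped to $[-\frac12,\frac12]$. As long as all inputs satisfy $|v^\top u|\le m/6$, no clipping occurs, the observations do not depend on $v$, and every third time gives $x_3^+=3/2$. Let $T=\lfloor e^{m/72}/12\rfloor$. As in the previous proof, for uniform $v$ this lasts for $3T$ times with probability at least $1-6Te^{-m/72}\ge1/2$.
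\end{proof}

\section{CONCLUSIONS}\label{sec:concl}

If a given polytope is robustly controlled invariant with a margin, a randomized controller can keep an unknown linear system inside it at all but an expected polynomial number of times. This holds with measured state, resets after exits, and bounded disturbances that do not see the current random draws. The controller needs only the constraint sets and small linear programs, and its dependence on the margin is nearly optimal. Certificates from bounded data, and deterministic adaptation, can both be exponentially more costly.

The result is a statement about complexity. The constants and the factor $\nu^6$ in \eqref{eq:main} are far too large to serve as a practical tuning, and a polynomial gap separates \eqref{eq:main} from Proposition~\ref{prop:log}. We also leave open whether a bound polylogarithmic in the margin holds when the invariant set must itself be learned and the disturbance sequence is fixed in advance.

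\end{document}
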